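\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Exact Sampling on Intersections of Quadrics]{An Exact Polynomial-Time Sampler for Bingham Distributions on Intersections of Quadrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Bingham distribution is a Gaussian conditioned on one quadratic equation, and the Kent--Ganeiber--Mardia sampler generates it exactly, at a cost which is polynomial in the dimension and uniform in the parameter. We study the same problem for a Gaussian matrix $Y\in\R^{d\times r}$ conditioned on $m$ arbitrary equations $\tr(Y^\top C_iY)=b_i$.

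We prove that exact sampling takes expected polynomial time in $d$, $r$ and $m$, uniformly over all covariances, all constraint matrices and all strictly feasible $b$, provided that
\[
r\geq C_\star m
\]
for an absolute constant $C_\star$. The model of computation is real arithmetic, with two explicit convex programs as primitives. The linear scaling is essentially optimal: for every $\vartheta>0$, even approximate sampling is NP-hard under the weaker condition $r\geq m^{1-\vartheta}$. The sampler applies more generally to any system of $m$ quadratic forms which, after tuning, has stable rank at least $C_\star m$. The proof shows that, outside a small set which can be sampled separately, the target is the nearest-point projection of a log-concave law.
\end{abstract}

\maketitle

\section{Introduction}

Many laws on curved spaces arise by conditioning a Gaussian on quadratic equations. For a smooth map $F:\R^n\to\R^m$ with Jacobian matrix $\nabla F$, we write $\delta(F(x))\,\dd x$ for the measure $\det(\nabla F\,\nabla F^\top)^{-1/2}\,\dd\mathcal H^{n-m}$ on the regular points of $\{F=0\}$. By the co-area formula, this is the reference measure for conditioning on $F=0$.

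\begin{defn}\label{def:target}
Let $D,C_1,\ldots,C_m\in\R^{d\times d}$ be symmetric, with the $C_i$ linearly independent, and let $b\in\R^m$. For $Y\in\R^{d\times r}$, put $Q(Y)=(\tr(Y^\top C_iY))_{i\leq m}$. The \emph{constrained Bingham law} of rank $r$ is the normalisation of
\begin{equation}\label{eq:target}
\exp\left(-\tr(Y^\top DY)\right)\delta\left(Q(Y)-b\right)\dd Y,
\end{equation}
whenever this measure has finite positive mass. The parameters are \emph{admissible} if
\begin{enumerate}
\item[(i)] $B_\beta:=2D+\sum_i\beta_iC_i\succ0$ for some $\beta\in\R^m$, and
\item[(ii)] some $S\succ0$ satisfies $\tr(C_iS)=b_i$ for all $i$.
\end{enumerate}
\end{defn}

The case $m=r=1$, $C_1=\I_d$, $b=1$ is the ordinary Bingham law. Taking the $C_i$ to be the projections onto $m$ blocks of coordinates gives Bingham laws on a product of $m$ spheres, admissible for every $D$. In general, \eqref{eq:target} is the Gibbs measure of the Burer--Monteiro factorisation \cite{BM} of a semidefinite program. It is also the posterior law of a two-layer network of width $r$ with quadratic activations, fixed output weights and a Gaussian prior, given $m$ noiseless observations. When $r>d$, the matrix $YY^\top$ has a log-concave law, so the interest lies in $r\ll d$.

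For one constraint, the problem is well understood. Kent, Ganeiber and Mardia (\cite{KGM}, hereafter KGM) tune a Gaussian, project it onto the sphere, and correct by rejection. Power \cite{Power} proved that their acceptance probability is at least $0.759/\sqrt d$ for every $D$, by expressing it through the density of a Gaussian quadratic form at its mean. An earlier exact sampler of Ge, Lee, Lu and Risteski \cite{GLLR} has cost polynomial in $d$ and in the spectral range of $D$.

Several constraints bring new difficulties. The constraint set may be singular, disconnected or empty, and deciding which points it contains is in general hard. Already for products of spheres, KGM identify a gap in the available rejection methods. Our results are governed by the following quantity.

\begin{defn}
The \emph{stable rank} of a linear space of symmetric matrices is the minimum of $\|A\|_F^2/\|A\|^2$ over its non-zero elements, where $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|$ the operator norm.
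\end{defn}

The aim of this work is to show that a standard Gaussian vector, conditioned on $m$ quadratic forms being equal to their means, can be sampled exactly in expected polynomial time whenever the forms span a space of stable rank at least $C_\star m$ (Theorem~\ref{thm:standard}). The KGM tuning brings every admissible instance into this form, with stable rank at least $r$. We thus obtain a guarantee for $r\geq C_\star m$ which does not depend on $D$, the $C_i$ or $b$ (Theorem~\ref{thm:main}). We also show that the exponent of $m$ cannot be lowered unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:hard}). Sampling therefore needs a much larger rank than optimisation, for which $r\geq\sqrt{2m}$ already makes the semidefinite relaxation exact \cite{Barvinok,Pataki}.

The paper is organised as follows. We first tune the Gaussian, and compute the exact effect of projecting it onto the constraint set. The resulting importance weight may vary by a factor exponential in $m$, but its logarithm has a small Hessian near typical points. The sampler then combines three elements: i) a globally log-concave proposal which incorporates this weight, ii) an exact sampler for that proposal, and iii) a Gaussian mixture which covers the atypical points, including those near singularities. We finish with the hardness result and a comparison with earlier work.

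\section{Target and proposal}

Replacing $D$ by $\frac12B_\beta$ multiplies \eqref{eq:target} by a constant. The target is therefore the law of a matrix with independent $\mathcal N(0,B_\beta^{-1})$ columns, conditioned on $Q=b$, for any $\beta$ with $B_\beta\succ0$. As in KGM, we choose
\begin{equation}\label{eq:tune}
\beta_\star:=\arg\min\left\{\langle\beta,b\rangle-r\log\det B_\beta:B_\beta\succ0\right\}.
\end{equation}
Up to a constant, the objective is $\tr(SB_\beta)-r\log\det B_\beta$. For admissible parameters it is thus strictly convex and coercive on a non-empty domain. With $B=B_{\beta_\star}$, the first-order condition reads $r\tr(C_iB^{-1})=b_i$, so the tuned Gaussian satisfies the constraints in expectation.

Stack the columns of $B^{1/2}Y$ into a vector $x\in\R^n$, $n=dr$. The constraints become $x^\top Ax=\tr A$ for all $A$ in the span of the matrices $\I_r\otimes B^{-1/2}C_iB^{-1/2}$. Each eigenvalue of such an $A$ is repeated $r$ times, so this span has stable rank at least $r$. Linear changes of the variables or of the constraints alter $\delta(Q-b)\,\dd Y$ only by a constant factor, so we may pass to an orthonormal basis of the span.

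It thus suffices to treat the following \emph{standard form}, in which no Kronecker structure is assumed. Let $A_1,\ldots,A_m\in\R^{n\times n}$ be symmetric, with $\tr(A_iA_j)=\mathbf 1_{i=j}$ and with span of stable rank at least $s$. Note that $s\leq n$. Write $\sigma=s^{-1/2}$ and
\[
A(\xi)=\sum_i\xi_iA_i,\qquad q_i(x)=\tfrac12\left(x^\top A_ix-\tr A_i\right).
\]
Let $J(x)\in\R^{m\times n}$ be the Jacobian of $q$, so that $J(x)^\top\xi=A(\xi)x$, and let $G(x)=J(x)J(x)^\top$. For real $\xi$ and $v$,
\begin{equation}\label{eq:norms}
\|A(\xi)\|_F=|\xi|,\qquad\|A(\xi)\|\leq\sigma|\xi|,\qquad\|J(v)\|\leq\sigma|v|.
\end{equation}
Writing $\gamma$ for both the standard Gaussian measure on $\R^n$ and its density, the target is the normalisation of
\[
\mu(\dd x)=\gamma(x)\,\delta(q(x))\,\dd x\qquad\text{on}\qquad\M=\{x:q(x)=0,\ \det G(x)>0\}.
\]
The mass $\mu(\M)$ is the co-area expression for the density of $q$ at its mean.

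We work in the real-number model, with elementary functions, eigendecompositions, and uniform and normal variates. In addition, we count as single operations the tuning \eqref{eq:tune}, which is performed once, and the concave maximisation \eqref{eq:dual} below. Some such primitive is needed to land exactly on the variety; similarly, KGM solve their tuning equation exactly, and \cite{GLLR} uses a root-finding oracle. Both programs can be solved to high precision by standard convex optimisation. We do not track rounding errors.

\section{Projection turns a Gaussian into a weighted target}

The analogue of the map $y\mapsto y/|y|$ is the nearest-point projection onto $\M$. Its fibres are normal spaces, so we consider the tube
\[
\T=\left\{(\I+A(\eta))x:x\in\M,\ \sigma|\eta|<\tfrac12\right\},
\]
and set $H(x,\eta)=J(x)(\I+A(\eta))^{-1}J(x)^\top$.

\begin{lem}\label{lem:tube}
The map $(x,\eta)\mapsto y=(\I+A(\eta))x$ is a diffeomorphism from $\M\times\{\sigma|\eta|<\frac12\}$ onto the open set $\T$. In these coordinates,
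\begin{equation}\label{eq:tube}
\gamma(y)\,\dd y=W(x,\eta)\,\dd\eta\,\mu(\dd x),
\end{equation}
where
\[
W(x,\eta)=\det(\I+A(\eta))\,\exp\left(-\tr A(\eta)-\tfrac12\eta^\top G(x)\eta\right)\det H(x,\eta).
\]
\end{lem}

\begin{proof}
Put $L=\I+A(\eta)\succ0$. The function $x'\mapsto\frac12|x'-y|^2+\langle\eta,q(x')\rangle$ is strictly convex, and its gradient $Lx'-y$ vanishes at $x$. Hence $x$ is the unique nearest point to $y$ in $\{q=0\}$. The equation $J(x)^\top\eta=y-x$ then determines $\eta$, so the map is injective.

Its differential is $(v,\zeta)\mapsto Lv+J^\top\zeta$, for $v$ in the tangent space $E=\ker J$. This is block triangular with respect to $E\oplus E^\perp$, with absolute determinant $\det(L_{EE})(\det G)^{1/2}$. Jacobi's identity for complementary minors gives $\det(L_{EE})=\det L\,\det H/\det G>0$. Therefore the map is a diffeomorphism, and
\[
\dd y=\det L\,\det H\,\dd\eta\,\delta(q(x))\,\dd x.
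\]
Finally, $q(x)=0$ gives $|y|^2=|x|^2+2\tr A(\eta)+\eta^\top G(x)\eta$.
\end{proof}

From now on, $(x,\eta)$ denote the coordinates of a point $y\in\T$. To compute them, one uses Lagrangian duality. The function
\begin{equation}\label{eq:dual}
\eta\mapsto-\tfrac12y^\top(\I+A(\eta))^{-1}y-\tfrac12\tr A(\eta),\qquad\sigma|\eta|\leq\tfrac12,
\end{equation}
has gradient $q(x)$ and Hessian $-H(x,\eta)$, where $x=(\I+A(\eta))^{-1}y$, and so is concave. We have $y\in\T$ exactly when it has an interior maximiser with $\det G(x)>0$, and that maximiser is then unique.

Define $h=\log W+|\eta|^2$ on $\T$. Then \eqref{eq:tube} becomes
\begin{equation}\label{eq:product}
\e^{-h(y)}\gamma(y)\,\dd y=\e^{-|\eta|^2}\dd\eta\,\mu(\dd x).
\end{equation}
That is, reweighting the Gaussian by $\e^{-h}$ makes the projected point independent of the normal coordinate, and gives it exactly the target law.

\section{Density bounds}

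\subsection{The weight near typical points}

Under $\gamma$, we have $\mathbb E[G]=\I$ and $\mathbb E[q]=0$. We measure departures from these values by
\[
\Delta(y)=\|G(y)-\I\|+\sigma|q(y)|.
\]

\begin{lem}\label{lem:local}
There are absolute constants $\varepsilon_0\leq\frac1{20}$ and $C_0\geq1$ with the following property. If $0<t\leq\varepsilon_0$ and $\Delta(y)\leq t$, then $y\in\T$, and
\[
\sigma|\eta|\leq C_0t,\qquad\|G(x)-\I\|\leq C_0t.
\]
If also $m\leq t^2s$, then $|h(y)|\leq C_0t^3s$ and $\|\nabla^2h(y)\|\leq C_0t$.
\end{lem}

\begin{proof}
Fix a real unit vector $v$, and put $y_z=y+zv$ for complex $z$ with $|z|\leq t/\sigma$. We extend all formulas to complex arguments without conjugation. The two inequalities in \eqref{eq:norms} then lose at most a factor $\sqrt2$. Implied constants below are absolute. We have $\|J(y_z)\|\leq\sqrt{1+t}+t\leq2$, and
\[
|q(y_z)|=\left|q(y)+zJ(y)v+\tfrac12z^2J(v)v\right|\leq4t/\sigma.
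\]

For $\eta\in\mathbb C^m$ with $|\eta|\leq8t/\sigma$, put $x=(\I+A(\eta))^{-1}y_z$. Here $\|A(\eta)\|=O(t)$, and
\[
x-y_z=-(\I+A(\eta))^{-1}J(y_z)^\top\eta.
\]
Hence $|x-y|=O(t/\sigma)$ and $\|J(x)-J(y)\|=O(t)$, which gives
\begin{equation}\label{eq:nearI}
\|G(x)-\I\|=O(t),\qquad\|H(x,\eta)-\I\|=O(t).
\end{equation}
The map $\eta\mapsto\eta+q(x)$ has derivative $\I-H$, of norm at most $\frac12$ if $\varepsilon_0$ is small. It sends $0$ to $q(y_z)$, so it is a contraction of the ball $|\eta|\leq8t/\sigma$ into itself. Its fixed point is the uniform limit of the iterates of $0$. It is therefore holomorphic in $z$, and real for real $z$. At the fixed point $q(x)=0$, so for real $z$ we have $y_z\in\T$ with coordinates $(x,\eta)$. This proves the first claim.

Since $\tr A(\eta)^2=\eta^\top\eta$, we may write
\[
h(y_z)=\sum_{j\geq3}\frac{(-1)^{j-1}}j\tr A(\eta)^j-\tfrac12\eta^\top(G(x)-\I)\eta+\tr\log H(x,\eta),
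\]
and the right-hand side is holomorphic in $z$. Using $|\tr A(\eta)^j|\leq|\eta|^2\|A(\eta)\|^{j-2}$ and \eqref{eq:nearI}, the first two terms are $O(t^3s)$. The third is $O(mt)=O(t^3s)$. Cauchy's estimate on the disc of radius $t\sqrt s$ now gives $|\partial_v^2h(y)|=O(t)$.
\end{proof}

\begin{lem}\label{lem:conc}
There is an absolute constant $C_1$ such that $\gamma(\Delta>t)\leq\exp(C_1m-t^2s/C_1)$ for $0<t\leq1$.
\end{lem}

\begin{proof}
For a unit vector $u$, both $u^\top(G(y)-\I)u$ and $\sigma\langle u,q(y)\rangle$ are centred Gaussian quadratic forms. Their matrices, $A(u)^2$ and $\frac\sigma2A(u)$, have Frobenius norm at most $\sigma$ and operator norm at most $\sigma^2$. By Bernstein's inequality for sums of chi-squared variables, each exceeds $t/4$ in absolute value with probability at most $2\exp(-ct^2s)$, for an absolute $c>0$. A $\frac14$-net of the unit sphere with at most $9^m$ points controls both terms of $\Delta$ within a factor of two, and a union bound concludes.
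\end{proof}

We now fix the constants. For $0<\varepsilon\leq\varepsilon_0$, put
\[
s=C_\star m,\qquad\tau=\varepsilon/50,\qquad\Lambda=C_0\varepsilon^3s,\qquad M=\exp(-\tau^2s/2).
\]
We require that
\begin{equation}\label{eq:constants}
m\log\frac{64\e^3}\tau\leq\frac{\tau^2s}6,\qquad
2\Lambda+C_1m+\log4\leq\frac{\tau^2s}{C_0^2C_1},\qquad
\Lambda+m\leq\frac{\tau^2s}2.
\end{equation}
Each right-hand side is a fixed multiple of $\varepsilon^2s$, whereas $\Lambda$ is of order $\varepsilon^3s$. All three conditions thus hold if we first take $\varepsilon$ small and then $C_\star$ large, both as absolute constants. They imply
\begin{equation}\label{eq:consequences}
\sigma\sqrt m\leq\tau/4,\qquad C_0\varepsilon\leq1,\qquad\Lambda<\varepsilon s/12,\qquad\pi^{m/2}\e^\Lambda M\leq1.
\end{equation}
In particular, Lemma~\ref{lem:local} gives $|h|\leq\Lambda$ and $\|\nabla^2h\|\leq1$ on $\{\Delta\leq\varepsilon\}$.

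\subsection{A log-concave proposal}

The density $\e^{-h}\gamma$ is therefore locally log-concave on $\{\Delta<\varepsilon\}$, but this set is not convex. We repair this by using $\Delta$ itself as a penalty. Define
\[
P=\frac s3\left(\Delta-\frac\varepsilon2\right),\qquad
\tilde h=\begin{cases}\max(h,P),&\Delta<\varepsilon,\\P,&\Delta\geq\varepsilon,\end{cases}\qquad
V(y)=\tfrac12|y|^2+\tilde h(y).
\]

\begin{lem}\label{lem:convex}
The function $V$ is convex on $\R^n$, and $\frac12|y|^2-n\leq V(y)\leq|y|^2+n$. Moreover, $\tilde h\geq-\Lambda$ everywhere, and $\tilde h=h$ on $\{\Delta\leq\varepsilon/4\}$.
\end{lem}

\begin{proof}
The function $\Delta$ is the maximum, over signs and unit vectors $u,v$, of
\[
\pm\left(|A(u)y|^2-1\right)+\sigma\langle v,q(y)\rangle.
\]
Each of these quadratics has Hessian at least $-3\sigma^2\I$, so $\frac12|y|^2+P$ is convex. On the open set $\{\Delta<\varepsilon\}$, the function $V$ is thus a maximum of two locally convex functions. On the open set $\{\Delta>3\varepsilon/4\}$, we have $P>\varepsilon s/12>\Lambda$, so that $\tilde h=P$. These two sets cover $\R^n$. Hence $V$ is locally convex everywhere, and so is convex.

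The same comparison gives $\tilde h\geq-\Lambda$. On $\{\Delta\leq\varepsilon/4\}$ we have $P<-\Lambda$, whence $\tilde h=h$. The growth bounds follow from $\Lambda\leq n/12$, $s\leq n$ and $\Delta(y)\leq1+\frac32\sigma^2|y|^2+\frac12\sigma\sqrt n$.
\end{proof}

Our proposal is the log-concave probability measure
\[
\rho=Z^{-1}\e^{-\tilde h}\gamma,\qquad Z=\int\e^{-\tilde h}\,\dd\gamma.
\]
To describe where it reproduces the target, define
\[
\omega(x)=\max_{|u|=1}\bigl|\log|A(u)x|\bigr|,\qquad\C=\{y\in\T:\omega(x)\leq2\tau,\ \sigma|\eta|\leq\tau\}.
\]
Thus $\omega(x)$ is the largest absolute logarithm of a singular value of $J(x)$. It is finite on $\M$.

\begin{lem}\label{lem:core}
On $\C$ we have $\tilde h=h$ and $|h|\leq\Lambda$. Moreover, $\gamma(\C)\geq\frac34$ and $\rho(\C)\geq\frac34$.
\end{lem}

\begin{proof}
If $y\in\C$, then $|y-x|=|A(\eta)x|\leq\e^{2\tau}\tau/\sigma$. By \eqref{eq:norms}, the singular values of $J(y)$ lie in $[1-4\tau,1+4\tau]$. Also
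\[
\sigma|q(y)|\leq\sigma\|J(x)\|\,|y-x|+\tfrac12\sigma^2|y-x|^2\leq2\tau.
\]
Hence $\Delta(y)\leq11\tau\leq\varepsilon/4$, which gives the first claim.

Conversely, Lemma~\ref{lem:local} shows that $\{\Delta\leq\tau/C_0\}\subseteq\C$. By Lemma~\ref{lem:conc} and \eqref{eq:constants}, we obtain $\gamma(\C^c)\leq\frac14\e^{-2\Lambda}$. Therefore
\[
\frac{\rho(\C^c)}{\rho(\C)}\leq\frac{\e^{\Lambda}\gamma(\C^c)}{\e^{-\Lambda}\gamma(\C)}\leq\frac13.\qedhere
\]
\end{proof}

\subsection{Sampling the proposal exactly}

We first record two standard results. The first is the isoperimetric inequality for log-concave functions \cite{AK,LS}, and the second is the conductance bound of Sinclair and Jerrum \cite{SJ}.

\begin{thm}\label{thm:cited}
\textup{(a)} Let $F$ be continuous and log-concave on a convex body $K\subset\R^n$. If a piecewise flat surface $\Sigma$ divides $K$ into $K_1$ and $K_2$, then
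\[
\int_\Sigma F\,\dd\mathcal H^{n-1}\geq\frac1{\operatorname{diam}K}\min\left(\int_{K_1}F,\int_{K_2}F\right).
\]
\textup{(b)} Consider a finite, lazy, reversible Markov chain with stationary law $\bar p$ and conductance $\Phi$. From any starting point, its law $\nu$ after $T$ steps satisfies
\[
\max_z\left|\frac{\nu(z)}{\bar p(z)}-1\right|\leq\frac{(1-\Phi^2/2)^T}{\min_z\bar p(z)}.
\]
\end{thm}

Applegate and Kannan \cite{AK} used these to sample approximately by a walk on a grid. We remove the error by correcting it through brute force with very small probability. This is the device used for finite chains by G\"obel, Liu, Manurangsi and Pappik \cite{GLMP}.

\begin{lem}\label{lem:exact}
Let $V$ be convex, with $\frac12|y|^2-n\leq V(y)\leq|y|^2+n$. An exact sample from the density proportional to $\e^{-V}$ can be generated with an expected number of operations and evaluations of $V$ which is polynomial in $n$.
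\end{lem}

\begin{proof}
Let $R=20n$ and $K=[-R,R]^n$. The oscillation of $V$ on $2K$ is at most $6R^2n$. By convexity, $V$ is $6Rn$-Lipschitz on $K$ in the supremum norm. Divide $K$ into $N=(12R^2n)^n$ cubes of side $\ell=1/(6Rn)$, and let $\Omega$ be the set of their centres. On the cube with centre $z$, we have $|V-V(z)|\leq1$.

Consequently, $\e^{-V}$ is dominated by a sum of $N+1$ components. For each $z\in\Omega$ there is the constant $\e^{1-V(z)}$ on its cube. A further component, labelled $*$, is the function $\exp(n-R^2/4-|y|^2/4)$ on $\R^n$. Let $p$ be the law on $\Omega\cup\{*\}$ proportional to the masses of the components, and put $\theta=N^{-3}$. Since $\int\e^{-V}\geq\e^{-n}\pi^{n/2}$,
\[
p(*)\leq(2\e^2)^n\e^{-R^2/4}\leq\theta.
\]
Rejection sampling from this envelope therefore accepts with probability at least $(1-\theta)\e^{-2}$. It remains to sample exactly from $p$.

Let $\bar p\propto\e^{-V}$ be the restriction of $p$ to $\Omega$, normalised. Run the Metropolis chain for $\bar p$ which proposes each grid neighbour with probability $1/(4n)$, and otherwise stays put. Applying Theorem~\ref{thm:cited}(a) to a union of cubes gives, for $U\subset\Omega$ with $\bar p(U)\leq\frac12$,
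\[
\sum_{z\in U,\ z'\notin U,\ z\sim z'}\min(\bar p(z),\bar p(z'))\geq\frac{\ell}{2\e^2R\sqrt n}\,\bar p(U).
\]
The conductance is thus at least an inverse polynomial in $n$. Also $\min\bar p\geq\e^{-6R^2n}/N$. By Theorem~\ref{thm:cited}(b), polynomially many steps $T$ from a fixed start give a law $\nu\leq(1+\theta)\bar p$.

It follows that $p\geq(1-2\theta)\nu$, so that $p=(1-2\theta)\nu+2\theta\nu'$ for a probability law $\nu'$. With probability $1-2\theta$, we run the chain. Otherwise, we compute $p$, $\nu$ and $\nu'$ in full, using $O(TN^2)$ operations and evaluations, and sample from $\nu'$. The expected cost of the second branch is $O(T)$.
\end{proof}

\subsection{The atypical part of the variety}

The proposal $\rho$ does not reproduce $\mu$ on $\M_1=\{x\in\M:\omega(x)>2\tau\}$. Near singular points the weight $1/W$ is unbounded, so this set needs an envelope of its own. We build one from Gaussians in which a single direction $A(u)y$ is stretched or contracted.

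\begin{lem}\label{lem:tail}
There is a randomised procedure, of expected polynomial cost, which either fails or returns a point of $\M_1$. It returns a point in $\dd x$ with probability $M^{-1}\mathbf 1_{\M_1}(x)\,\mu(\dd x)$. In particular, $\mu(\M_1)\leq M$.
\end{lem}

\begin{proof}
For $x\in\M_1$, choose by a fixed measurable rule a unit eigenvector $u_\star(x)$ of $G(x)$ which attains the maximum defining $\omega(x)$. Let $k(x)$ be the non-zero integer $k$ which has the sign of $\log|A(u_\star)x|$ and satisfies
\[
(|k|+1)\tau<\omega(x)\leq\omega_k:=(|k|+2)\tau.
\]
For $k\neq0$, put
\[
a_k=\tfrac\tau8\,\e^{-2\omega_k},\qquad\varrho_k=\sqrt m\,\e^{-2\omega_k},\qquad\lambda_k=\e^{2k\tau},
\]
and let $v_k$ be the volume of a ball of radius $\varrho_k$ in $\R^m$. For a unit vector $u$, let $\gamma_{k,u}$ be the centred Gaussian density with precision matrix $\I+(\lambda_k^{-1}-1)sA(u)^2$. This matrix is positive definite, because $0\preceq sA(u)^2\preceq\I$.

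The procedure draws $k\neq0$ with probability $2^{-|k|-1}$, and $\xi$ uniformly from the ball of radius $2$ in $\R^m$. It sets $u=\xi/|\xi|$ and draws $y\sim\gamma_{k,u}$. It fails unless
\begin{equation}\label{eq:event}
y\in\T,\qquad x\in\M_1,\qquad k(x)=k,\qquad|\xi-u_\star(x)|\leq a_k,\qquad|\eta|\leq\varrho_k.
\end{equation}
On this event, it returns $x$ with probability $w/M$, where
\[
w=\frac{\gamma(y)}{\gamma_{k,u}(y)}\cdot\frac{2^{|k|+1}}{(a_k/2)^m\,v_k\,W(x,\eta)}.
\]
Suppose for now that $w\leq M$. Apply \eqref{eq:tube}, noting that $\sigma\varrho_k<\frac12$. Integrating over $\eta$ cancels $v_k$, and averaging over $\xi$ cancels $(a_k/2)^m$. Summing over $k$ then gives the stated law.

It remains to bound $w$ on \eqref{eq:event}. We have $|u-u_\star|\leq2a_k$, so by \eqref{eq:consequences},
\[
|A(u)y-A(u_\star)x|\leq|A(u-u_\star)x|+|A(u)A(\eta)x|\leq(2a_k+\sigma\varrho_k)\e^{\omega_k}\leq\tfrac\tau2|A(u_\star)x|.
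\]
Hence $|A(u)y|^2\geq\lambda_k$ if $k>0$, and $|A(u)y|^2\leq\lambda_k$ if $k<0$. In either case, with $t=\lambda_k^{-1}-1$, we get $t|A(u)y|^2\leq1-\lambda_k$.

The eigenvalues of $sA(u)^2$ lie in $[0,1]$ and sum to $s$. Concavity of the logarithm thus gives $\det(\I+tsA(u)^2)\geq(1+t)^s$. Therefore
\[
\frac{\gamma(y)}{\gamma_{k,u}(y)}\leq\exp\left(-\frac s2(\lambda_k-1-\log\lambda_k)\right)\leq\exp\left(-\frac23|k|\tau^2s\right),
\]
where we used $\e^a-1-a\geq a^2/(2+|a|)$ with $a=2k\tau$.

Next, $\log(1+a)-a\geq-a^2$ for $|a|\leq\frac12$, so $\det(\I+A(\eta))\e^{-\tr A(\eta)}\geq\e^{-|\eta|^2}\geq\e^{-m}$. Moreover, $\eta^\top G(x)\eta\leq m$ and $H\succeq\frac23G(x)\succeq\frac23\e^{-2\omega_k}\I$. Together these give $W\geq\e^{-2m-2m\omega_k}$. A ball of radius $\sqrt m$ contains a unit cube, so $v_k\geq\e^{-2m\omega_k}$. Since $6\omega_k\leq|k|$, we conclude that
\[
w\leq2^{|k|+1}\left(\frac{16\e^2}\tau\right)^m\e^{6m\omega_k-\frac23|k|\tau^2s}\leq\exp\left(|k|\left[m\log\frac{64\e^3}\tau-\frac23\tau^2s\right]\right).
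\]
By \eqref{eq:constants}, this is at most $M$.
\end{proof}

\subsection{The uniform complexity guarantee}

The two parts of $\M$ must be mixed in the correct proportion, although $Z$ is unknown. We arrange for the same unknown factor to appear in both. One \emph{round} of the sampler draws $y\sim\rho$ by Lemma~\ref{lem:exact}, and fails if $y\notin\C$. Otherwise it tosses a fair coin.
\begin{itemize}
\item On heads, draw $g\sim\gamma$. If $g\in\C$, return the projection $x$ of $y$.
\item On tails, draw $\zeta\sim\mathcal N(0,\frac12\I_m)$. If $\sigma|\zeta|\leq\tau$, then with probability $\pi^{m/2}M\e^{h(y)}$ run the procedure of Lemma~\ref{lem:tail}, and return its output if it has one.
\end{itemize}
The last probability is at most one by \eqref{eq:consequences} and Lemma~\ref{lem:core}. Rounds are repeated until a point is returned.

\begin{thm}\label{thm:standard}
There are absolute constants $C_\star$ and $C$ with the following property. Let $A_1,\ldots,A_m$ be orthonormal symmetric $n\times n$ matrices whose span has stable rank at least $C_\star m$. Then
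\[
\e^{-Cm}\leq\mu(\M)\leq\e^{Cm},
\]
and the sampler returns an exact draw from $\mu/\mu(\M)$. Each round succeeds with probability at least $\frac14$, and the expected total cost is polynomial in $n$.
\end{thm}

\begin{proof}
Put $\M_0=\M\setminus\M_1$ and
\[
\kappa=\int_{\sigma|\eta|\leq\tau}\e^{-|\eta|^2}\dd\eta=\pi^{m/2}\,\mathbb P(\sigma|\zeta|\leq\tau).
\]
By \eqref{eq:product} and Lemma~\ref{lem:core}, the image of $\rho|_\C$ under $y\mapsto x$ is $\kappa Z^{-1}\mu|_{\M_0}$. The heads branch therefore contributes $\frac12\kappa\gamma(\C)Z^{-1}\mu|_{\M_0}$ to the law of the output.

The tails branch runs the procedure of Lemma~\ref{lem:tail} with probability
\[
\tfrac12\kappa M\int_\C\e^h\,\dd\rho=\tfrac12\kappa M\gamma(\C)Z^{-1},
\]
and so contributes $\frac12\kappa\gamma(\C)Z^{-1}\mu|_{\M_1}$. The sum of the two contributions is proportional to $\mu$, which proves exactness. The heads branch alone succeeds with probability $\frac12\gamma(\C)\rho(\C)\geq\frac9{32}$. An evaluation of $V$ needs at most one projection and some linear algebra, so the bound on the cost follows from Lemmas~\ref{lem:convex}, \ref{lem:exact} and \ref{lem:tail}.

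Finally, $\kappa\mu(\M_0)=\int_\C\e^{-h}\dd\gamma$ lies in $[\frac34\e^{-\Lambda},\e^\Lambda]$, while $\mu(\M_1)\leq M\leq1$. Markov's inequality gives $\frac12\pi^{m/2}\leq\kappa\leq\pi^{m/2}$. Since $\Lambda$ is a constant multiple of $m$, the bounds on $\mu(\M)$ follow.
\end{proof}

Together with the reduction of Section 2, this gives the main result.

\begin{thm}\label{thm:main}
Let $r\geq C_\star m$. For all admissible $D,C_1,\ldots,C_m$ and $b$, the measure \eqref{eq:target} has finite positive mass, and the constrained Bingham law can be sampled exactly. The expected cost is bounded by a polynomial in $dr$ which does not depend on the parameters.
\end{thm}

\subsection{Sharpness of the linear scaling}

A rank linear in $m$ is needed even for the target to exist for all admissible parameters. Take $D=\frac12\I$, let $Y$ have rows $y_0,\ldots,y_m\in\R^r$, and impose $\langle y_0,y_i\rangle=0$ for $1\leq i\leq m$. Integrating out $y_1,\ldots,y_m$ shows that the mass of \eqref{eq:target} is proportional to $\mathbb E|y_0|^{-m}$, which is infinite when $r\leq m$.

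A regularised version of this example gives a computational obstruction. It turns each block of constraints into a penalty which favours sparsity. We then encode \textsc{Partition}, much as Ge, Jiang and Ye \cite{GJY} do for $L_p$ minimisation.

\begin{thm}\label{thm:hard}
Fix $\vartheta>0$, and consider admissible rational instances with $r\geq m^{1-\vartheta}$ for which \eqref{eq:target} has finite positive mass. Unless $\mathrm{NP}=\mathrm{RP}$, no randomised Turing machine can, on all such instances, output to inverse-polynomial precision a sample within total variation distance $\frac12$ of the constrained Bingham law, in time polynomial in $r$ and the input length.
\end{thm}

\begin{proof}
Given positive integers $a_1,\ldots,a_N$ with $N\geq2$, it is NP-hard to decide whether some $t^\star\in\{0,1\}^N$ satisfies $\sum_ja_j(2t_j^\star-1)=0$. Put
\[
r=(7N^2)^{\lceil1/\vartheta\rceil},\qquad\ell=2Nr,\qquad\theta=\frac1{4\sum_ja_j},\qquad\lambda=8^{-2N-2}\theta^2.
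\]
Take $D=\frac12\I$. Let $Y$ have rows $w$ and $u_j,u_j'$ for $j\leq N$, subject to
\[
|w|^2=\lambda,\qquad|u_j|^2+|u_j'|^2=1,\qquad\sum_ja_j\left(|u_j|^2-|u_j'|^2\right)=0.
\]
For each of the $2N$ rows $u\in\{u_j,u_j'\}$, add $\ell$ pairs of new rows $(y,z)$, each subject to $\langle u,y\rangle+\langle w,z\rangle=0$. A diagonal $S$ shows that the instance is admissible. It has $m=4N^2r+N+2\leq7N^2r\leq r^{1+\vartheta}$, so that $r\geq m^{1-\vartheta}$.

Integrating out one pair $(y,z)$ gives a factor proportional to $(|u|^2+\lambda)^{-1/2}$. The vector $t=(|u_j|^2)_{j\leq N}$ therefore lies in the $(N-1)$-dimensional polytope
\[
\mathcal P=\Bigl\{t\in[0,1]^N:\sum_ja_j(2t_j-1)=0\Bigr\},
\]
and has density there proportional to the bounded function
\[
F(t)=\prod_j\bigl(t_j(1-t_j)\bigr)^{r/2-1}\bigl((t_j+\lambda)(1-t_j+\lambda)\bigr)^{-\ell/2}.
\]
In particular, the mass is finite and positive.

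Suppose that a solution $t^\star$ exists. If $\min(t_j,1-t_j)<\theta$ for all $j$, then rounding $t$ changes $\sum_ja_j(2t_j-1)$ by less than one, and so yields a solution. On the rest of $\mathcal P$,
\[
F\leq(\lambda/2)^{-\ell N/2}(\lambda/\theta)^{\ell/2}.
\]
On the other hand, shrink $\mathcal P$ by the factor $\frac12$ towards $(\frac12,\ldots,\frac12)$, and then by the factor $\lambda$ towards $t^\star$. The resulting subset of $\mathcal P$ has relative volume $(\lambda/2)^{N-1}$. On it, $\lambda/4\leq|t_j-t_j^\star|\leq\lambda$ for all $j$, so that
\[
F\geq(\lambda/8)^{N(r/2-1)}(4\lambda)^{-\ell N/2}.
\]
The probability that $\min(t_j,1-t_j)\geq\theta$ for some $j$ is thus at most
\[
8^{\ell N/2}(\lambda/\theta)^{\ell/2}(8/\lambda)^{Nr/2}=\left(8^{2N+1}\lambda/\theta^2\right)^{Nr/2}\leq\tfrac18.
\]
A sampler as in the statement would therefore find a solution with probability at least $\frac38$, and any proposed solution can be checked.
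\end{proof}

\section{Comparison with earlier work}

The tuning \eqref{eq:tune} and the plan of projecting a Gaussian come from KGM, and the view of the problem through conditioning at the mean comes from \cite{Power}. The closest analogue of their method here would be to sample $\rho$ by rejection from $\gamma$. By Lemmas~\ref{lem:convex} and \ref{lem:core}, this needs $\e^{O(m)}$ Gaussian proposals on average, independently of $n$. It is the log-concavity of $\rho$ which removes the exponential dependence on $m$. Our constant $C_\star$ and the degree of our polynomial are large, and Theorem~\ref{thm:main} does not cover $m=r=1$, where the KGM sampler remains the natural choice.

The closest work on several constraints is that of Barvinok and Rudelson \cite{BR}. In the same standard form, they prove by Fourier analysis that $q(x)=0$ has a solution when $\|\sum_iA_i^2\|\leq c/m$. They ask whether a solution can then be found in polynomial time. They also ask whether, for independent matrices from the Gaussian orthogonal ensemble, $m$ can be of order $n$ rather than $\sqrt n$.

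Since $\|A(u)\|^2\leq\|\sum_iA_i^2\|$ for unit $u$, their hypothesis implies ours, up to the value of the constant. For their random model with $m\leq n$, standard net arguments show that, with high probability, every unit combination of the matrices has operator norm $O(\sqrt n)$ and Frobenius norm at least $n/2$. The stable rank is then of order $n$, so Theorem~\ref{thm:standard} applies for $m\leq c'n$. Both questions thus have positive answers, up to constants and in our model of computation. Finding one solution needs only Lemma~\ref{lem:conc} and the Newton--Kantorovich argument in Lemma~\ref{lem:local}; the remaining work serves to obtain the correct law. Algorithms for solving random polynomial systems with $m$ proportional to $n$ are also studied by Montanari and Subag \cite{MS}.

Wei \cite{Wei} obtains positivity and Gaussian approximation for Riesz kernels of hyperbolic polynomials. Applied to determinants, this controls the density of $Q$ once $r$ is of order $m^2$. It concerns the law of the constraint values, whereas we sample from the conditional law given those values.

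General samplers for varieties include projected Markov chains \cite{ZHG} and random linear slicing \cite{BMar}. The former have no general mixing guarantee in this setting. The latter requires solving polynomial systems, which here may have $2^m$ solutions. The Lagrangian description of nearest points in Lemma~\ref{lem:tube} is standard in quadratic programming, and the Jacobian calculation is that of Weyl's tube formula.

\section{Conclusion}

A Gaussian matrix conditioned on $m$ quadratic equations can be sampled exactly in expected polynomial time, uniformly in the parameters, once its rank is a sufficiently large multiple of $m$. At rank $m^{1-\vartheta}$ the problem is NP-hard, so the rank needed for efficient sampling is determined up to a factor $m^{o(1)}$.

Two questions are left open here. The first is whether polynomial time is possible throughout the range $m<r<C_\star m$, where the Gram matrix $G$ need not be close to the identity. The second is whether the guarantee extends to the Fisher--Bingham setting. A linear term in the exponent adds a leading-order coupling between $x$ and $\eta$ in Lemma~\ref{lem:tube}, and would require a different choice of proposal.

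\end{document}
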